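# Characterization of Local Best Approximations with Prescribed Norm

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Throughout, $M$ is a real normed linear space, $L$ is a subspace of finite dimension $n$, and $B$ and $U$ are the closed unit ball and the unit sphere of $L$. Fix $m\in M$. We call $u^*\in U$ a *local best approximation* (of unit norm) to $m$ if

$$\|u^*-m\|\le\|u-m\|\qquad\text{for all } u\in U \text{ near } u^*. \tag{1.1}$$

It is *isolated* if the inequality is strict for $u\ne u^*$, and *global* if the inequality holds on all of $U$. Put $r^*=u^*-m$ and $\rho=\|r^*\|$. With $M^{\mathrm D}$ the dual space, the subgradients of the norm at $f\in M$ form the set

$$V(f)=\{v\in M^{\mathrm D}:\ \|v\|^{\mathrm D}\le1,\ \langle f,v\rangle=\|f\|\}.$$

Ross and Belford [10] studied this problem for Haar subspaces in the Chebyshev norm, and Watson [12] for a general norm. The condition

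$$\exists\, v\in V(r^*),\ w\in V(u^*),\ \lambda\ge0\quad\text{with}\quad v+\lambda w=0\ \text{on } L \tag{1.2}$$

always implies that $u^*$ is a global best approximation. It is also necessary for this if no best unconstrained approximation from $L$ has norm less than 1. In the remaining, nonconvex, case, Theorem 2 of [12] gives the necessary condition

$$\forall\, w\in V(u^*)\ \ \exists\, v\in V(r^*),\ \lambda\le0\quad\text{with}\quad v+\lambda w=0\ \text{on } L. \tag{1.3}$$

Watson showed that (1.3) is locally sufficient under an extra hypothesis satisfied by polyhedral norms, and added second-order conditions in the twice differentiable case. He noted two difficulties: a gap remains between necessity and sufficiency, and local solutions need not be global.

Global solutions of reverse convex problems have since been characterized [7, 11]. For local minima of a difference of convex functions, Dür [4] gave a sufficient condition in terms of $\varepsilon$-subdifferentials. Bomze and Lemaréchal [3] proved it necessary under strong convexity, and obtained an exact criterion in general by adding an error term. These criteria involve a continuum of inclusions, and do not supply a finite test in the Chebyshev case.

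We address both difficulties. Theorem 1 strengthens (1.3) to a condition which, with (1.2) as the alternative, is necessary and sufficient for every $M$, $L$ and $m$. It is a counterpart for (1.1) of the criterion in [3], to which the idea of the error term is due. Theorem 2 removes that term for strictly convex norms and for isolated solutions. The principal results go beyond criteria of this kind.

* Condition (1.3) is sufficient for all $m$ and $u^*$ if and only if $B$ is a polytope (Theorem 3).
* In $C[a,b]$, for a space which is Haar on a larger open interval, local best approximations are characterized by alternation and one-sided behaviour at the peaks of $u^*$ (Theorem 4). Necessity requires a regularity condition on $m$, which holds if $m$ is piecewise monotone or analytic and which cannot be omitted. For nonconstant polynomials $u^*$, every $m\in C^\infty$ is covered as well. No nondegeneracy is assumed.
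* If $\dim M\ge3$, local best approximations are global for all $m$ and all $L$ with $n\ge2$ if and only if $M$ is an inner product space (Theorem 5).

Our comparison with [10] rests on the account of it in [12]. No novelty is claimed for the alternation condition at peaks which are not extremal points of the error, since this follows directly from (1.3).

We use the sets

$$C=\{u\in L:\|u-m\|\le\rho\},\qquad C_\delta=\{u\in C:\|u-u^*\|\le\delta\}.$$

LEMMA 1. *Suppose that* (1.2) *fails. Then there is $g\in L$ with $\|g\|<1$ and $\|g-m\|<\rho$. Moreover, $u^*$ is a local best approximation if and only if $C_\delta\subset B$ for some $\delta>0$.*

*Proof.* Condition (1.2) is the Kuhn–Tucker condition for minimizing $\|u-m\|$ over $B$. Since $B$ has interior points in $L$, its failure means that $u^*$ does not solve this convex problem, and so $g$ exists.

Let $O_\delta=\{u\in L:\|u-m\|<\rho,\ \|u-u^*\|<\delta\}$. This set is convex and open in $L$. It contains the points of the segment $(u^*,g]$ near $u^*$, which have norm less than 1, and its closure is $C_\delta$. Now (1.1) says that some $O_\delta$ misses $U$. As $O_\delta$ is connected, this holds exactly when $O_\delta$ lies in the interior of $B$, that is, when $C_\delta\subset B$. ∎

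## 2. CONDITIONS FOR A LOCAL BEST APPROXIMATION

For $\varphi\in M^{\mathrm D}$, let $\|\varphi\|_L$ be the norm of its restriction to $L$, and put

$$e(\varphi)=\rho\|\varphi\|^{\mathrm D}-\langle r^*,\varphi\rangle\ge0.$$

For $\varphi\ne0$ we have $e(\varphi)=0$ exactly when $\varphi/\|\varphi\|^{\mathrm D}\in V(r^*)$. Let $W$ be any subset of the unit ball of $M^{\mathrm D}$ such that $\|u\|=\sup_{w\in W}\langle u,w\rangle$ on $L$. It may be the whole ball or, in $C[a,b]$, the signed point evaluations.

LEMMA 2. *If* (1.2) *fails, then for $w\in M^{\mathrm D}$ and $\delta>0$,*

$$\max_{u\in C_\delta}\langle u-u^*,w\rangle=\min_{\varphi\in M^{\mathrm D}}\{e(\varphi)+\delta\|w-\varphi\|_L\}, \tag{2.1}$$

$$\max_{u\in C}\langle u-u^*,w\rangle=\min\{e(\varphi):\varphi=w\text{ on }L\}. \tag{2.2}$$

*Proof.* Write $h_P$ for the support function of a set $P$. By Fenchel's duality theorem [9], if $P$ and $Q$ are convex and $Q$ meets the interior of $P$, then

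$$h_{P\cap Q}(w)=\min_\varphi\{h_P(\varphi)+h_Q(w-\varphi)\}.$$

Take $P=\{f\in M:\|r^*+f\|\le\rho\}$, so that $h_P=e$, and take $Q=\delta B$ or $Q=L$. Small positive multiples of $g-u^*$ belong to $Q$ and to the interior of $P$. ∎

THEOREM 1. *An element $u^*\in U$ is a local best approximation if and only if either* (1.2) *holds, or there is $\delta>0$ such that for each $w\in W$ some $\varphi\in M^{\mathrm D}$ satisfies*

$$e(\varphi)+\delta\|w-\varphi\|_L\le1-\langle u^*,w\rangle. \tag{2.3}$$

*Proof.* We may assume that (1.2) fails. The inclusion $C_\delta\subset B$ means that $\langle u,w\rangle\le1$ for all $u\in C_\delta$ and $w\in W$. Apply Lemma 1 and (2.1). ∎

*Remark.* Let $W$ be the dual ball and $w\in V(u^*)$. Then (2.3) forces $\varphi=w$ on $L$ and $e(\varphi)=0$. This is (1.3), with $v=\varphi/\|\varphi\|^{\mathrm D}$ and $\lambda=-1/\|\varphi\|^{\mathrm D}$.

Suppose instead that (1.2) holds, and that a best unconstrained approximation $g_0$ has norm less than 1. Then $\lambda=0$, for otherwise

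$$\|g_0-m\|\ge\rho+\lambda\langle u^*-g_0,w\rangle>\rho,$$

and so (1.3) holds again. Thus Theorem 1 contains Theorem 2 of [12].

A norm is never strongly convex, but the error term in (2.3) can often be dropped.

THEOREM 2. *Suppose that* (1.2) *fails. Then $u^*$ is a local best approximation if there is $\eta>0$ such that, for each $w\in W$ with $\langle u^*,w\rangle>1-\eta$, some $\varphi\in M^{\mathrm D}$ satisfies*

$$\varphi=w\ \text{on } L,\qquad e(\varphi)\le1-\langle u^*,w\rangle. \tag{2.4}$$

*This condition holds at every isolated local best approximation, and at every local best approximation if $L$ is strictly convex.*

*Proof.* The condition gives (2.3) with $\delta=\eta$, on taking $\varphi=0$ for the remaining $w$.

Conversely, let $C_\delta\subset B$, and suppose that no $\eta$ exists. By (2.2) there are $w_k\in W$ and $u_k\in C$ with $\langle u^*,w_k\rangle\to1$ and $\langle u_k,w_k\rangle>1$. Then $u_k\notin C_\delta$. The point $z_k$ of $[u^*,u_k]$ at distance $\delta$ from $u^*$ lies in $C_\delta$ and satisfies $\langle z_k,w_k\rangle\ge\langle u^*,w_k\rangle$.

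Along a subsequence, $z_k\to z\ne u^*$ and $w_k|_L\to\omega$, where $\omega$ has norm at most 1 and $\omega(z)\ge\omega(u^*)=1$. The segment $[u^*,z]$ lies in $C_\delta\subset B$, and hence in $U\cap C$. So $u^*$ is not isolated and $L$ is not strictly convex. ∎

We next determine when (1.3) itself is enough. Condition (c) below is the quasi-polyhedral property of [2, 5], and the implication (c) ⇒ (a) is Watson's argument.

THEOREM 3. *For $u^*\in U$ the following are equivalent:*

(a) *$u^*$ is a local best approximation to every $m\in M$ for which* (1.3) *holds;*

(b) *$u^*$ is a local best approximation to $-\frac12u^*$;*

(c) *$\|u\|=\max_{w\in V(u^*)}\langle u,w\rangle$ for all $u\in L$ near $u^*$.*

*They hold at every point of $U$ if and only if $B$ is a polytope.*

*Proof.* For $m=-\frac12u^*$ we have $V(r^*)=V(u^*)$, so (1.3) holds with $\lambda=-1$. Thus (a) implies (b).

Under (b), $\|u+\frac12u^*\|\ge\frac32$ for $u\in U$ near $u^*$. Any $w\in V(u+\frac12u^*)$ then satisfies $\langle u,w\rangle=\langle u^*,w\rangle=1$, and (c) follows by homogeneity.

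Under (c), given $u\in U$ near $u^*$, choose $w\in V(u^*)$ with $\langle u,w\rangle=1$, and then $v,\lambda$ by (1.3). We obtain

$$\|u-m\|-\rho\ge\langle u-u^*,v\rangle=-\lambda\langle u-u^*,w\rangle=0,$$

which proves (a).

A polytope clearly satisfies (c). Conversely, (c) shows that for $u\in U$ near $u^*$ the norm is affine, and hence equal to 1, on the segment $[u^*,2u-u^*]$. So $u$ is not an extreme point of $B$ unless $u=u^*$. If this is true at every $u^*$, compactness leaves only finitely many extreme points. ∎

## 3. THE CHEBYSHEV NORM

Let $M=C[a,b]$ with the maximum norm, and let $n\ge2$ and $\rho>0$. We assume that $L$ is the restriction of an $n$-dimensional Haar space on an open interval $J\supset[a,b]$. Thus nonzero elements have at most $n-1$ zeros in $J$. Write $\hat x$ for evaluation at $x$. We need two standard facts [8, Chap. I].

* Given $n-1$ points of $J$, some element vanishes exactly at these points and changes sign at each of them.
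* Any $n$ distinct evaluations are independent on $L$, and the coefficients in a linear dependence among $n+1$ of them alternate in sign.

Put $E=\{y:|r^*(y)|=\rho\}$ and $\varepsilon(y)=\operatorname{sgn}r^*(y)$. A *peak* is a point $x_0$ with $|u^*(x_0)|=1$, and its sign is $\sigma=u^*(x_0)$. It is a *common peak* if also $r^*(x_0)=\sigma\rho$.

On $L$, the set $V(r^*)$ is the convex hull of the functionals $\varepsilon(y)\hat y$, $y\in E$, and $V(u^*)$ is described similarly. Condition (1.2) says that 0 is in the convex hull of both sets together. By Carathéodory's theorem, this happens exactly when some peak has $r^*(x_0)=-\sigma\rho$, or when $n+1$ points taken from $E$ and the peaks have alternating signs. It remains to treat the case in which (1.2) fails.

An interior peak has two *sides*, and an endpoint has one. In the following conditions, $x\neq x_0$ ranges over all points sufficiently near $x_0$ on a given side.

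(i) There are fixed points $y_1<\dots<y_n$ of $E$ which, together with $x$, form $n+1$ distinct points of alternating sign, when $y_i$ is given the sign $\varepsilon(y_i)$ and $x$ the sign $-\sigma$. One of the $y_i$ may be $x_0$.

(ii) The peak is common, and $\sigma m(x)\le\sigma m(x_0)$.

(iii) The peak is common, and $q(x)=O(1-\sigma u^*(x))$ for every $q\in L$ with $q(x_0)=0$.

Call $m$ *regular* at $x_0$ if, on each side, either $\sigma m(x)\le\sigma m(x_0)$ for all $x$ near $x_0$, or $\sigma m(x)>\sigma m(x_0)$ for all such $x$. Piecewise monotone functions, and functions analytic on $[a,b]$, are regular at every peak.

LEMMA 3. *Let $x_0$ be a common peak with $\sigma=1$, at which* (i) *fails on the right. Let $x_1\in(x_0,b]$ be such that $(x_0,x_1]$ misses $E$. Then there is $s\in L$, with $s(x_0)=0$ and $s>0$ on $(x_0,x_1]$, such that*

(a) *$\varepsilon(y)s(y)<0$ for $y\in E\setminus\{x_0\}$;*

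(b) *for all small $t>0$, $|r^*+ts|\le\rho$ on $[a,b]\setminus(x_0,x_1)$;*

(c) *every $q\in L$ with $q(x_0)=0$ is $O(s)$ on $(x_0,x_1]$.*

*Proof.* Give the points of $E$ their signs $\varepsilon$, and give $x_1$ the sign $-1$. The two sign classes are disjoint compact sets, so $E\cup\{x_1\}$ splits into a finite number $k$ of maximal runs of constant sign. One run ends at $x_0$, and the next begins at $x_1$.

If $k\ge n+1$, take $n+1$ consecutive runs, including that of $x_1$, and choose a point from each, with $x_1$ representing its own run. Since $x_1$ may be replaced by any point of $(x_0,x_1]$, this gives (i). Hence $k\le n$.

Prescribe $n-1$ zeros for $s$: the point $x_0$, one point in each of the other $k-2$ gaps between runs, and $n-k$ points of $J\setminus[a,b]$. Normalize so that $s(x_1)>0$. Then (a) holds, and $s<0$ immediately to the left of $x_0$. Consequently each point of the compact set $[a,b]\setminus(x_0,x_1)$ has a relative neighbourhood on which $|r^*+ts|\le\rho$ for small $t$. This proves (b).

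For (c), take $\kappa>0$ small. Each of $s\pm\kappa q$ vanishes at $x_0$, is positive at $x_1$, and has a zero near each of the other $n-2$ zeros of $s$. It can therefore have no zero in $(x_0,x_1]$, and $\kappa|q|<s$ there. ∎

THEOREM 4. *Let $L$ be as above, and suppose that* (1.2) *fails. If one of* (i), (ii), (iii) *holds on each side of each peak, then $u^*$ is a local best approximation. The converse is true if $m$ is regular at every common peak.*

*Proof.* For sufficiency, fix a peak and a side. We show that $\sigma u(x)\le1$ for $u\in C_\delta$, provided that $\delta$ is small and $x$ lies in a fixed small interval on that side.

Under (i), $\sigma\hat x=\sum c_i\varepsilon(y_i)\hat y_i$ on $L$, with $c_i>0$. Since $\varepsilon(y_i)(u-u^*)(y_i)\le0$ for $u\in C$, we get $\sigma u(x)\le\sigma u^*(x)\le1$.

Under (ii), $\sigma u(x)\le\sigma m(x)+\rho\le\sigma m(x_0)+\rho=1$.

Under (iii), put $\tau=1-\sigma u(x_0)\ge0$ and $q=u-(1-\tau)u^*$. Then $q(x_0)=0$ and $\|q\|\le2\delta$. As $L$ is finite-dimensional, $|q(x)|\le K\|q\|(1-\sigma u^*(x))$ near $x_0$, with $K$ and the interval independent of $q$. Since $\sigma u^*>0$ there,

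$$\sigma u(x)\le\sigma u^*(x)+2K\delta(1-\sigma u^*(x))\le1\qquad\text{if } 2K\delta\le1.$$

So each peak has a neighbourhood on which $0<\sigma u\le1$ for all $u$ in some $C_\delta$. Finitely many such neighbourhoods cover the peaks, and $|u^*|$ is bounded away from 1 outside them. Hence $C_\delta\subset B$ for small $\delta$, and Lemma 1 applies.

For necessity, let $C_\delta\subset B$ and let $x_0$ be a peak. Suppose first that it is not common. Then $x_0\notin E$, because (1.2) fails. By the Remark and Carathéodory's theorem, $\sigma\hat x_0$ is, on $L$, a positive combination of at most $n$ functionals $\varepsilon(y_i)\hat y_i$ with $y_i\in E$. The Haar property shows that there are exactly $n$, and that (i) holds on every side.

Now let the peak be common. By symmetry we may take $\sigma=1$ and consider the right side. Suppose that (i) and (ii) fail. By regularity there is $x_1>x_0$ such that $m>m(x_0)$ and $r^*>0$ on $(x_0,x_1]$. Then

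$$u^*(x)\le1=m(x_0)+\rho<m(x)+\rho,\qquad x\in(x_0,x_1], \tag{3.1}$$

so this interval misses $E$. Take $s$ from Lemma 3, and put $u_t=u^*+ts$.

We claim that $u_t\in C$ for all small $t>0$. If $u_t\notin C$, take $g$ from Lemma 1 and choose $\theta\in(0,1)$ so that $u=(1-\theta)u_t+\theta g$ has $\|u-m\|=\rho$. The inequality

$$\rho\le(1-\theta)(\rho+t\|s\|)+\theta\|g-m\|$$

gives $\theta=O(t)$. Hence $u\in C_\delta$ when $t$ is small.

Choose $x$ with $|u(x)-m(x)|=\rho$. Since $\|g-m\|<\rho$, the number $u_t(x)-m(x)$ has the same sign as $u(x)-m(x)$ and has modulus greater than $\rho$. By Lemma 3(b), $x\in(x_0,x_1)$, where this sign is positive. Therefore $u(x)=m(x)+\rho>1$ by (3.1). This contradicts $C_\delta\subset B$ and proves the claim.

It follows that $u_t\in C_\delta\subset B$ for some $t>0$, so $ts\le1-u^*$. Lemma 3(c) now gives (iii). ∎

COROLLARY. *Let $L$ be the polynomials of degree less than $n$, let $u^*$ be nonconstant, and suppose that* (1.2) *fails. Let $m$ be piecewise monotone or belong to $C^\infty[a,b]$. Then $u^*$ is a local best approximation if and only if, on each side of each peak $x_0$, either* (i) *or* (ii) *holds, or the peak is common and $u^{*\prime}(x_0)\ne0$.*

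*Proof.* For polynomials, (iii) is the last alternative stated. The proof of Theorem 4 covers everything except necessity at a common peak where $m\in C^\infty$ is not regular. All derivatives of $m$ vanish at such a point.

Take $\sigma=1$, and suppose that the three alternatives fail on the right. Then

$$\psi=\rho-r^*=(m-m(x_0))+(1-u^*)$$

has a Taylor expansion beginning with $c(x-x_0)^k$, where $c>0$ and $k\ge2$. Thus Lemma 3 applies. The polynomial $s$ constructed there has simple zeros, so $s'(x_0)>0$. After decreasing $x_1$, which does not affect the lemma, we may assume that $s'>0$ and that $\psi'/s'$ is strictly increasing on $[x_0,x_1]$.

As (ii) fails, there are points $z\downarrow x_0$ with $m(z)>m(x_0)$. Put $t=\psi'(z)/s'(z)$, so that $t\downarrow0$. The maximum $\tau$ of $ts-\psi$ on $[x_0,x_1]$ is attained at $z$, and $0\le\tau\le ts(z)=o(t)$.

Let $u=u^*+ts-\tau$. Then $u-m\le\rho$ on $[x_0,x_1]$, with equality at $z$. For small $t$ the same inequality holds elsewhere, by Lemma 3(b). By Lemma 3(a), $ts-\tau>0$ on a fixed neighbourhood of $\{r^*=-\rho\}$, so also $u-m\ge-\rho$. Hence $u\in C$ and $u\to u^*$, while $u(z)=m(z)+\rho>1$. By Lemma 1, $u^*$ is not a local best approximation. ∎

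The excluded elements $u^*=\pm1$ satisfy Theorem 3(c). They are therefore local best approximations exactly when (1.2) or (1.3) holds.

## 4. LOCAL AND GLOBAL BEST APPROXIMATIONS

We return to a general $M$. Say that $M$ has *property* (G) if local best approximations are global whenever $n=2$ and $m$ has a best unconstrained approximation of norm less than 1.

LEMMA 4. *Let $M$ have property* (G). *Then $M$ is strictly convex. Moreover, if $n=2$, $\operatorname{dist}(m,L)<\rho$ and $C\subset B$, then $Z=C\cap U$ is connected.*

*Proof.* Suppose that $u^*$ is the midpoint of a segment in the unit sphere of $M$. Let $L$ be the plane spanned by the segment, and let $m=-\frac12u^*$. Near $u^*$ we have $\|u-m\|=\frac32$ on $U$, whereas $\|-u^*-m\|=\frac12$. This contradicts (G).

For the second assertion, note that $\|u-m\|\ge\rho$ on $U$, with equality exactly on $Z$. The best unconstrained approximation is unique and depends continuously on $m$. It is interior to $C$, and so has norm less than 1. The same is then true for all elements near $m$.

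Suppose that $Z$ is the union of disjoint nonempty compact sets $Z_1$ and $Z_2$. Choose a relatively open set $O\subset U$ which contains $Z_2$ and whose closure misses $Z_1$. Take $z\in Z_1$ and put $m_t=m+t(z-m)$. Since $\|u-m\|>\rho$ on the relative boundary of $O$, for small $t>0$ the minimum of $\|u-m_t\|$ over $\overline O$ is attained at some $u_t\in O$. By (G), $u_t$ is a global best approximation to $m_t$. Hence

$$\rho\le\|u_t-m\|\le\|u_t-m_t\|+\|m_t-m\|\le\|z-m_t\|+t\rho=\rho.$$

Equality holds throughout, and strict convexity gives $u_t=z$, a contradiction. ∎

The next proof passes from connected contact sets to Minkowski summands. For related work on freely rolling convex bodies, see Goodey [6].

THEOREM 5. *Let $\dim M\ge3$. If $M$ is an inner product space and $n\ge2$, every local best approximation is global. If $M$ is not an inner product space, then* (G) *fails: a local best approximation which is not global occurs already in the nonconvex case with $n=2$.*

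*Proof.* In an inner product space, $\|u-m\|^2$ agrees on $U$ with an affine function of $u$. On a Euclidean sphere with $n\ge2$, the local minima of such a function are global.

Now assume (G). Take any two-dimensional $L$ and any $m_0$ with $\|m_0\|<1$, and put

$$K=\{u\in L:\|u-m_0\|\le1\}.$$

We show that $K$ is homothetic to $B$. Let $S$ be the unit circle of the dual of $L$. The support function $h$ of $K$ is positive on $S$. For $t>0$ define

$$D_t=\{z\in L:z+tK\subset B\}=\{z:\omega(z)+th(\omega)\le1\ \ \forall\,\omega\in S\}.$$

Let $T$ be the largest $t$ with $D_t\ne\varnothing$, and take $z_0\in D_T$.

Fix $t<T$ and $\omega_0\in S$. Let $z$ maximize $\omega_0$ over $D_t$, and put

$$A=\{\omega\in S:\omega(z)+th(\omega)=1\}.$$

The point $z_0$ satisfies all the constraints strictly. By the Kuhn–Tucker theorem, $\omega_0$ is therefore a nonnegative combination of elements of $A$.

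The set $A$ consists of the functionals in $S$ which support $B$ at some point of $Z=(z+tK)\cap U$. Since

$$z+tK=\{u\in L:\|u-(z+tm_0)\|\le t\},$$

Lemma 4 shows that $Z$ is connected. The supporting functionals at $u\in U$ form a nonempty compact convex set, which depends upper semicontinuously on $u$. Hence $A$ is connected. Also $\omega(z-z_0)>0$ for all $\omega\in A$. Thus $A$ is an arc contained in an open half of $S$, and it follows that $\omega_0\in A$.

As $\omega_0$ was arbitrary, the support function of $D_t+tK$ equals 1 on $S$. So $D_t+tK=B$, and letting $t\uparrow T$ gives $D_T+TK=B$ by compactness. By the maximality of $T$, the convex set $D_T$ has no interior, and is a point or a segment. A nondegenerate segment would produce a segment in $U$, contrary to Lemma 4. Hence $K$ is homothetic to $B$.

We have shown that every plane meeting the open unit ball of $M$ cuts the closed ball in a centrally symmetric set. The false centre theorem [1] states that a convex body in $R^3$ is an ellipsoid if all its plane sections through some interior point, not a centre of the body, are centrally symmetric. So every three-dimensional subspace of $M$ is Euclidean, and $M$ satisfies the parallelogram law. ∎

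## 5. EXAMPLES

In the first three examples, $M=C[-1,1]$, $L$ consists of the polynomials of degree at most 2, and $u^*=1-x^2$. The only peak is 0, and (iii) fails there.

EXAMPLE 1. Let $m=\frac14x^4+\beta x^2$. In [12, Example 2], the status of $u^*$ is left undecided for $-1\le\beta\le0$ and for $\beta=\frac34$.

The peak is common exactly when $-1\le\beta\le\frac34$. For every $\beta$, the set $E\cup\{0\}$ has at most three points and $r^*(0)=1$, so (1.2) fails. The set $E$ has three points only when $\beta=\frac34$. In that case the points $-1,0,x,1$, with $x>0$ small, carry the signs $-,+,-,-$. Thus (i) never holds on the right. By (ii), $u^*$ is a local best approximation if and only if $-1\le\beta<0$.

EXAMPLE 2. Let $m=\pm\exp(-1/x^2)$, with $m(0)=0$. In both cases $\rho=1$ and $E=\{0\}$. By Theorem 4, $u^*$ is a local best approximation for the minus sign, but not for the plus sign. No test using only derivatives at the extremal points, of whatever order, can distinguish the two cases.

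EXAMPLE 3. Let $m=\frac12|x|^3\cos(\pi/x)$, with $m(0)=0$. This function is continuously differentiable, but it is not regular at 0. Here $\rho=1$ and $E=\{0\}$, and (1.2), (i), (ii) and (iii) all fail.

Any $u\in C$ near $u^*$ has the form $\alpha-\gamma(x-z)^2$, with $\gamma$ near 1 and $z$ near 0. If $z=0$, then $\alpha=u(0)\le1$. Otherwise choose $\xi=\pm1/j$, with $j$ odd, such that $|\xi-z|=O(z^2)$. The inequality $u(\xi)\le m(\xi)+1$ gives

$$\alpha\le1-\tfrac12|\xi|^3+O(z^4)<1$$

for small $z$. Hence $C_\delta\subset B$ for small $\delta$, and $u^*$ is a local best approximation. Regularity therefore cannot be omitted from Theorem 4, although Theorem 1 still applies.

EXAMPLE 4. On $[0,1]$, let $L$ be spanned by $1$ and $x$, and let $m=\frac12x$ and $u^*=1-x$. Then $\rho=1$, $E=\{0\}$, and (1.2) fails. Condition (iii) holds at the only peak, so $u^*$ is a local best approximation. However, $1+\frac12x\in C$, and so by (2.2) condition (2.4) fails for every $w=\hat x$ with $x>0$. The error term in Theorem 1 is thus needed in general.
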